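# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR KERNEL ESTIMATORS OF EFFECTIVE DOSES, WITH AN ENDPOINT CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of asymptotic normality for two kernel estimators of the effective dose $ED_{100\lambda}$ studied by Tikhov (2013) for binary responses at fixed, almost equidistant doses. The proof replaces the error of the preliminary kernel estimator by its value at one point and uses no moments beyond the second. Under assumptions weaker than Tikhov's, it covers the original estimators for $0<\lambda<1/2$. It covers every $0<\lambda<1$ once the grid points within one bandwidth of the right endpoint are omitted. Some correction is necessary, since we show that the published statement is false for $\lambda>1/2$. For $\lambda\ge 1/2$ we find the missing bias of the original estimators, provided the regression kernel is positive at its $\lambda$-quantile. We also give a counterexample to the variance reduction claimed for a third estimator.

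**Keywords:** quantal response, effective dose, monotone rearrangement, boundary effect.

**Mathematics Subject Classification:** 62G05, 62G08, 62G20.

## 1. Introduction

In a quantal response experiment, subject $j$ has an unobserved tolerance $X_j$ and receives a non-random dose $u_j$, where $0<u_1<\dots<u_n<1$. Only the indicators $W_j=\chi(X_j<u_j)$ are recorded. The tolerances are independent, with a common distribution function $F$ and density $f$ on $[0,1]$. The quantity to be estimated is the effective dose $x_\lambda=F^{-1}(\lambda)$ for a fixed $0<\lambda<1$.

Take kernels $K_r,K_d$ with distribution functions $H_r,H_d$, and bandwidths $h_r,h_d$. Put $t_i=i/n$ and
$$\hat F(x)=\frac1{nh_r}\sum_{j=1}^nK_r\Big(\frac{x-u_j}{h_r}\Big)W_j .$$
Tikhov [1] studies the statistics
$$\hat x_{1,\lambda}=\frac1n\sum_{i=1}^nH_d\Big(\frac{\lambda-\hat F(t_i)}{h_d}\Big),\qquad 
\hat S_{2,\lambda}=\frac1n\sum_{i=1}^n2t_i\,H_d\Big(\frac{\lambda-\hat F(t_i)}{h_d}\Big),\tag{1}$$
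$$\hat x_{2,\lambda}=\hat S_{2,\lambda}/\hat x_{1,\lambda},\qquad \hat x_{3,\lambda}=\big(\hat S_{2,\lambda}-\hat\beta\,\big)^{1/2},\tag{2}$$
where $\hat\beta$ is a bias correction. We set an expression in (2) equal to zero when it is undefined. The estimator $\hat x_{1,\lambda}$ goes back to Dette, Neumeyer and Pilz [2], and $\hat x_{2,\lambda}$ to Kocheganov and Tikhov [3]. Restricting the sums (1) to $t_i\le 1-h_r$ gives the *trimmed* estimators, denoted by $\tilde x_{k,\lambda}$.

The main result of [1] (Theorems 4.1 and 4.2 there) is the relation
$$\sqrt{nh_r}\,(\hat x_{k,\lambda}-x_\lambda-b_2)\xrightarrow{d}N(0,g^2),\qquad k=1,2,\tag{3}$$
where
$$b_2=-\frac{\nu_r^2f'(x_\lambda)}{2f(x_\lambda)}h_r^2-\frac{\nu_d^2f'(x_\lambda)}{2f^3(x_\lambda)}h_d^2,\qquad g^2=\frac{\lambda(1-\lambda)\|K_r\|^2}{f^2(x_\lambda)},$$
$\nu_r^2,\nu_d^2$ are the second moments of the kernels, and $\|K_r\|^2=\int K_r^2$. The centering printed in [1] for $k=2$ is discussed in Remark 4.1.

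Relation (3) is asserted in [1] for all $\lambda$, and in that form it is false. Indeed, $\hat F(1)$ tends to $1/2$ rather than to $1$, so for $\lambda>1/2$ the sums (1) collect spurious terms near the right endpoint. Under the assumptions of Section 2, which follow from those of [1], we prove the following.

* Relation (3) holds for $\lambda<1/2$. For the trimmed estimators it holds for all $0<\lambda<1$ (Theorems 4.1 and 4.2).
* Relation (3) fails for every $\lambda>1/2$. If $\lambda=1/2$ and $K_r(0)>0$, it holds exactly when $nh_r^5\to0$. If $\lambda\ge1/2$ and $K_r$ is positive at its $\lambda$-quantile, it holds after an explicit change of centering (Theorem 4.4).
* The limiting variance $x_\lambda g^2$ claimed for $\hat x_{3,\lambda}$ in [1, Theorem 4.3] is incorrect. For $\lambda<1/2$ and a non-random correction of order $(nh_r)^{-1/2}$, the variance is again $g^2$ (Theorem 4.3 and Remark 4.2).

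The closest earlier works are [1], [2] and [4]. First-order equivalence of a smoothed rearrangement and the underlying regression estimator was established in [4]. Following the Taylor expansion method of Dette, Neumeyer and Pilz, [1] expands $H_d$ to third order. This calls for derivatives of $K_d$, the variance and fourth moments of a double kernel sum, and bounds for two remainders. The computation is then repeated for $\hat S_{2,\lambda}$, and the ratio requires a covariance.

Here $H_d$ is not expanded. We replace $\hat F$ by the shifted curve $F+Z$, where $Z=\hat F(x_\lambda)-\lambda$. A Lipschitz bound and Chebyshev's inequality control the cost, and for the shifted curve Fubini's theorem evaluates both sums (1). All the limit laws then come from the single variable $Z$. The proof consists of Section 3 and Subsections 4.1 and 4.2. Subsection 4.3 only describes the endpoint effect.

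Freezing the error at one point is the idea of Ghosh's proof [5] of the Bahadur representation of sample quantiles. For rearrangements without the second smoothing, Anevski and Fougères [6] use localization and equivariance under shifts, together with weak convergence of local processes. The linear term $-Z/f(x_\lambda)$ agrees with the Hadamard derivative found by Chernozhukov, Fernández-Val and Galichon [7], whose limit theorems assume a functional central limit theorem that kernel estimators do not satisfy. Our argument needs neither convergence of processes nor a bound on $\sup|\hat F-F|$.

## 2. Main assumptions

We write
$$h=h_r,\qquad \delta=h_d,\qquad \sigma=(nh)^{-1/2}.$$

**Assumptions (H).** As $n\to\infty$, we have $h\to0$, $\delta/h\to0$, $nh^5=O(1)$ and $nh\delta^2\to\infty$.

We use them in the form
$$h^2=O(\sigma),\qquad \sigma=o(\delta),\qquad \delta=o(h).\tag{4}$$
In particular, $\delta^2=o(\sigma)$, $1/n=h\sigma^2=o(\sigma)$ and $n\delta\to\infty$.

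**Assumptions (K).** The kernels are even probability densities vanishing outside $[-1,1]$. The kernel $K_d$ is bounded. The restriction of $K_r$ to $[-1,1]$ is continuous and of bounded variation.

**Assumption (F).** $F\in C^2[0,1]$, $F(0)=0$, $F(1)=1$, and $f\ge C_0>0$ on $[0,1]$.

**Assumption (P).** $\max_j|u_j-j/n|=O(1/n)$.

**Remark 2.1.** The assumptions of [1] are stronger. They require $nh\delta^{8/3}\to\infty$, both kernels continuously differentiable on $[-1,1]$, and three continuous derivatives of $f$.

Assumptions (H), (K), (F), (P) are in force in every statement below, and $n$ is taken sufficiently large. The symbols $\mathbf E$, $\mathbf D$ and $\bigvee$ denote expectation, variance and total variation.

## 3. Auxiliary results

Both lemmata of this section are standard, and we include the proofs for completeness. The first is a form of Koksma's inequality [8].

**Lemma 3.1.** *Let $v_j\in[0,1]$ and $|v_j-j/n|\le c/n$ for $1\le j\le n$. For every $\psi$ of bounded variation on $[0,1]$,*
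$$\Big|\frac1n\sum_{j=1}^n\psi(v_j)-\int_0^1\psi(u)\,du\Big|\le\frac{2c+4}{n}\bigvee(\psi).$$

*Proof.* The interval $J_j=\{u\in[0,1]:|u-j/n|\le(c+1)/n\}$ contains $v_j$ and $[(j-1)/n,j/n]$. Hence $\psi(v_j)/n$ differs from $\int_{(j-1)/n}^{j/n}\psi$ by at most $1/n$ times the variation of $\psi$ on $J_j$. The $J_j$ split into at most $2c+4$ families of disjoint intervals, and summing gives the bound. □

Put
$$m(x)=\mathbf E\hat F(x),\qquad e(x)=\hat F(x)-F(x),\qquad Z=e(x_\lambda),\qquad A(s)=\int_{-1}^s(s-v)K_r(v)\,dv .$$

**Lemma 3.2.** *The following relations hold, uniformly in the indicated ranges.*

(a) *$\mathbf D\hat F(x)=O(\sigma^2)$ on $[0,1]$. Moreover, $\mathbf Ee(x)^2$ is $O(\sigma^2)$ on $[h,1-h]$ and $O(h^2)$ on $[0,h]$.*

(b) *$\mathbf E(e(x)-Z)^2=o(\sigma^2)$ for $|x-x_\lambda|\le2\delta/C_0$.*

(c) *The variable $L=-Z/f(x_\lambda)$ satisfies $(L-b_2)/\sigma\xrightarrow{d}N(0,g^2)$.*

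(d) *$m(1-hs)=H_r(s)-hf(1)A(s)+O(h^2)$ for $0\le s\le1$.*

*Proof.* The $W_j$ are independent Bernoulli variables with means $F(u_j)$. Shifting and rescaling the argument of $K_r$ does not change its variation. Lemma 3.1 therefore gives
$$m(x)=\frac1h\int_0^1K_r\Big(\frac{x-u}h\Big)F(u)\,du+O(\sigma^2),\tag{5}$$
$$\sigma^{-2}\,\mathbf D\hat F(x)=\frac1h\int_0^1K_r^2\Big(\frac{x-u}h\Big)F(u)(1-F(u))\,du+O(\sigma^2).\tag{6}$$
By (4), (5), Taylor's formula for $F$ and the evenness of $K_r$,
$$\mathbf Ee(x)=\tfrac12\nu_r^2h^2f'(x)+o(\sigma),\qquad h\le x\le1-h.\tag{7}$$

(a) This follows from (6) and (7), and from the fact that $m(x)$ and $F(x)$ are both $O(h)$ on $[0,h]$.

(b) By (7) and the continuity of $f'$, the mean of $e(x)-Z$ is $o(\sigma)$. Applying Lemma 3.1 once more, we get
$$\sigma^{-2}\,\mathbf D(e(x)-Z)\le\int_{\mathbf R}\Big[K_r\Big(v+\frac{x-x_\lambda}h\Big)-K_r(v)\Big]^2dv+O(\sigma^2).$$
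This tends to zero because $\delta/h\to0$ and translation is continuous in $L^2(\mathbf R)$.

(c) The variable $(Z-\mathbf EZ)/\sigma$ is a sum of independent centered terms bounded by $\sigma\sup K_r\to0$. By (6), its variance tends to $\lambda(1-\lambda)\|K_r\|^2$. So Lindeberg's central limit theorem applies. Finally, $\mathbf EL=b_2+o(\sigma)$ by (7) and $\delta^2=o(\sigma)$.

(d) At $x=1-hs$, the main term of (5) equals $\int_{-1}^sK_r(v)F(1-h(s-v))\,dv$. Expand $F$ at $1$ and use $\sigma=o(h)$. □

## 4. Main results

### 4.1. Asymptotics for the estimator $\hat x_{1,\lambda}$

For $p=1,2$ and a function $G$ on $[0,1]$, put
$$T_p(G)=\frac1n\sum_{t_i\le1-h}p\,t_i^{p-1}H_d\Big(\frac{\lambda-G(t_i)}\delta\Big),\qquad 
B_p=\frac1n\sum_{t_i>1-h}p\,t_i^{p-1}H_d\Big(\frac{\lambda-\hat F(t_i)}\delta\Big).$$
Then $T_1(\hat F)$ and $T_2(\hat F)$ are the trimmed sums, and
$$\hat x_{1,\lambda}=T_1(\hat F)+B_1,\qquad \hat S_{2,\lambda}=T_2(\hat F)+B_2.\tag{8}$$

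**Lemma 4.1.** *For $0<\lambda<1$, we have $\mathbf E|T_p(\hat F)-T_p(F+Z)|=o(\sigma)$.*

*Proof.* The weights $pt_i^{p-1}$ are at most $2$. So it suffices to show that $n^{-1}\sum_{t_i\le1-h}\mathbf E\Delta_i=o(\sigma)$, where
$$\Delta_i=\Big|H_d\Big(\frac{\lambda-F(t_i)-e(t_i)}\delta\Big)-H_d\Big(\frac{\lambda-F(t_i)-Z}\delta\Big)\Big|\le1 .$$

There are $O(n\delta)$ indices with $|t_i-x_\lambda|\le2\delta/C_0$. For them, Lemma 3.2(b) gives
$$\mathbf E\Delta_i\le\frac{\sup K_d}{\delta}\,\mathbf E|e(t_i)-Z|=o(\sigma/\delta),$$
so they contribute $o(\sigma)$.

For the other indices, $y_i:=|F(t_i)-\lambda|\ge C_0|t_i-x_\lambda|>2\delta$. If $|e(t_i)|$ and $|Z|$ are at most $y_i/2$, the two arguments of $H_d$ are both above $1$ or both below $-1$, and $\Delta_i=0$. By Chebyshev's inequality,
$$\mathbf E\Delta_i\le\mathbf P\big(\max(|e(t_i)|,|Z|)>y_i/2\big)\le\frac{4\,(\mathbf Ee(t_i)^2+\mathbf EZ^2)}{C_0^2\,(t_i-x_\lambda)^2}.\tag{9}$$
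By Lemma 3.2(a), the indices with $t_i<h$ contribute $O(h^3)$, and the rest contribute at most
$$O(\sigma^2)\cdot\frac1n\sum_{|t_i-x_\lambda|>2\delta/C_0}\frac1{(t_i-x_\lambda)^2}=O\Big(\frac{\sigma^2}\delta+\frac{\sigma^2}{n\delta^2}\Big)=O\Big(\frac{\sigma^2}{\delta}\Big).$$
Both quantities are $o(\sigma)$ by (4). □

**Lemma 4.2.** *For $0<\lambda<1$,*
$$T_p(\hat F)=x_\lambda^p+p\,x_\lambda^{p-1}L+o_P(\sigma).\tag{10}$$

*Proof.* By Lemma 4.1, we may replace $\hat F$ by $F+Z$. We work on the event $|Z|\le\frac12\min(\lambda,1-\lambda)$, whose probability tends to one. There the function
$$x\mapsto H_d\Big(\frac{\lambda-F(x)-Z}\delta\Big)=\int_{-1}^1K_d(v)\,\chi\big(x\le F^{-1}(\lambda-Z-\delta v)\big)\,dv$$
vanishes for $x>1-h$, so the sum $T_p(F+Z)$ may be extended to all $i$. This function is monotone with values in $[0,1]$, so its product with $px^{p-1}$ has variation at most $4$. Lemma 3.1 and Fubini's theorem give
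$$T_p(F+Z)=\int_{-1}^1K_d(v)\big[F^{-1}(\lambda-Z-\delta v)\big]^p\,dv+O(1/n).$$
Since $(F^{-1})^p\in C^2[0,1]$ and $\int vK_d(v)\,dv=0$, the right-hand side equals
$$x_\lambda^p-\frac{p\,x_\lambda^{p-1}}{f(x_\lambda)}\,Z+O(Z^2+\delta^2+1/n).$$
The remainder is $o_P(\sigma)$ by (4), because $Z=O_P(\sigma)$. □

**Lemma 4.3.** *If $\lambda<1/2$, then $B_p=o_P(\sigma)$.*

*Proof.* For $t_i>1-h$, Lemma 3.2(d) gives $m(t_i)\ge1/2-O(h)$. The corresponding term of $B_p$ vanishes unless $\hat F(t_i)\le\lambda+\delta$. By Chebyshev's inequality this has probability $O(\sigma^2)$. Hence $\mathbf EB_p=O(h\sigma^2)$. □

Taking $p=1$ in Lemmata 4.2 and 4.3, and using (8) and Lemma 3.2(c), we obtain the first theorem.

**Theorem 4.1.** *If $0<\lambda<1/2$, then $\hat x_{1,\lambda}=x_\lambda+L+o_P(\sigma)$ and*
$$\sqrt{nh_r}\,(\hat x_{1,\lambda}-x_\lambda-b_2)\xrightarrow{d}N(0,g^2).$$
*The same holds for $\tilde x_{1,\lambda}$ for every $0<\lambda<1$.*

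### 4.2. Asymptotics for the estimators $\hat x_{2,\lambda}$ and $\hat x_{3,\lambda}$

**Theorem 4.2.** *If $0<\lambda<1/2$, then $\hat x_{2,\lambda}=\hat x_{1,\lambda}+o_P(\sigma)$ and*
$$\sqrt{nh_r}\,(\hat x_{2,\lambda}-x_\lambda-b_2)\xrightarrow{d}N(0,g^2).$$
*The same holds for the trimmed estimators for every $0<\lambda<1$.*

*Proof.* By Lemmata 4.2 and 4.3 and $L=O_P(\sigma)$, in either case the estimator equals
$$\frac{x_\lambda^2+2x_\lambda L+o_P(\sigma)}{x_\lambda+L+o_P(\sigma)}=x_\lambda+L+o_P(\sigma).\qquad\square$$

**Remark 4.1.** Theorem 4.2 of [1] denotes its centering by $b$, but defines only a quantity $b_1$, whose coefficient of $h_r^2$ is $-\nu_r^2x_\lambda f'(x_\lambda)/f^4(x_\lambda)$. Two non-random centerings giving the same limit differ by $o(\sigma)$. The centering must therefore be $b_2+o(\sigma)$, which in general excludes $b_1$. This agrees with the introduction of [1], where the two estimators are said to share one limit law.

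**Theorem 4.3.** *Let $\hat\beta=\beta_n+o_P(\sigma)$, where $\beta_n=O(\sigma)$ is non-random. If $0<\lambda<1/2$, then*
$$\sqrt{nh_r}\,\Big(\hat x_{3,\lambda}-x_\lambda-b_2+\frac{\beta_n}{2x_\lambda}\Big)\xrightarrow{d}N(0,g^2).$$
*The same holds for $\tilde x_{3,\lambda}$ for every $0<\lambda<1$. In particular, the choice $\beta_n=2x_\lambda b_2$ removes the asymptotic bias.*

*Proof.* By the same lemmata, the estimator equals
$$\big(x_\lambda^2+2x_\lambda L-\beta_n+o_P(\sigma)\big)^{1/2}=x_\lambda+L-\frac{\beta_n}{2x_\lambda}+o_P(\sigma).\qquad\square$$

**Remark 4.2.** Theorem 4.3 of [1] claims the limit $N(0,x_\lambda g^2)$ for $\sqrt{nh_r}(\hat x_{3,\lambda}-x_\lambda)$ with $\hat\beta=\nu_r^2h^2\hat c_1\hat c_2+\nu_d^2\delta^2(\hat c_2+\hat c_1^2)$, where
$$\hat c_1=\frac1{n\delta}\sum_{i=1}^nK_d\Big(\frac{\hat F(t_i)-\lambda}\delta\Big),\qquad \hat c_2=-\frac1{n\delta^2}\sum_{i=1}^nK_d'\Big(\frac{\hat F(t_i)-\lambda}\delta\Big).$$
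For a counterexample, take $\lambda<1/2$, $F(x)=x$ and $K_d=1/2$ on $[-1,1]$, as the assumptions of [1] allow. Then $b_2=0$ and $\hat c_2=0$. By (9) and the proof of Lemma 4.3, the expected number of indices with $|\hat F(t_i)-\lambda|\le\delta$ is $O(n\delta)+o(n\sigma)$. Thus $\hat c_1=O_P(1)$ and $\hat\beta=o_P(\sigma)$. By Theorem 4.3, the limit is $N(0,g^2)$.

### 4.3. Asymptotics for the untrimmed estimators when $\lambda\ge1/2$

Expansion (10) holds for all $\lambda$, so only $B_p$ remains to be found. For its exact asymptotics we assume that
$$H_r(s_\lambda)=\lambda\quad\text{and}\quad K_r(s_\lambda)>0\quad\text{for some }s_\lambda\in[0,1).\tag{11}$$
This holds for every $1/2\le\lambda<1$ if $K_r$ is positive on $(-1,1)$. Under (11), put
$$\kappa=\frac{f(1)A(s_\lambda)}{K_r(s_\lambda)}>0,\qquad \gamma=s_\lambda h+\kappa h^2 .$$

**Lemma 4.4.** (i) *If $\lambda>1/2$, then $B_1/\sigma\to+\infty$ in probability.*

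(ii) *If $\lambda\ge1/2$ and (11) holds, then $B_p=1-(1-\gamma)^p+o_P(\sigma)$.*

*Proof.* Fix $c>0$ and consider the indices with $t_i>1-h$ and $|m(t_i)-\lambda|\ge ch$. Since $\delta=o(h)$, for each of them
$$H_d\Big(\frac{\lambda-\hat F(t_i)}\delta\Big)=\chi\big(m(t_i)<\lambda\big)\tag{12}$$
unless $|\hat F(t_i)-m(t_i)|>ch/2$. That event has probability $O(\sigma^2/h^2)$, and there are $O(nh)$ such indices. So using (12) for any of them changes $B_p$ by $O(\sigma^2/h)=o(\sigma)$ in mean absolute value.

(i) Choose $s_0>0$ with $H_r(s_0)<\lambda$. By Lemma 3.2(d), we may use (12), with right-hand side $1$, for all $t_i\ge1-s_0h$. Hence $B_1\ge s_0h+o_P(\sigma)$, and $h/\sigma\to\infty$.

(ii) Write $s\in[0,1]$ as $s_\lambda+wh$, and put $M=2f(1)/K_r(s_\lambda)$. Since $0\le A(s)\le1$, we have $\kappa\le M/2$. Uniformly for $|w|\le M$, Lemma 3.2(d) gives
$$m(1-hs)-\lambda=hK_r(s_\lambda)(w-\kappa)+o(h).$$
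For $|w|>M$, the monotonicity of $H_r$ gives $|H_r(s)-\lambda|\ge(2f(1)+o(1))h$. In this case $m(1-hs)-\lambda$ has the sign of $w-\kappa$ and modulus at least $(f(1)+o(1))h$.

The value $w=\kappa$ corresponds to the point $1-hs=1-\gamma$. Thus for each $\varepsilon>0$ there is $c>0$ such that (12) applies, with right-hand side $\chi(t_i>1-\gamma)$, to all $t_i>1-h$ with $|t_i-(1-\gamma)|\ge\varepsilon h^2$. At most $2\varepsilon nh^2+1$ indices are left out. Consequently,
$$\mathbf E\Big|B_p-\int_{1-\gamma}^1px^{p-1}dx\Big|\le4\varepsilon h^2+o(\sigma).$$
Since $h^2=O(\sigma)$ and $\varepsilon$ is arbitrary, the claim follows. □

**Theorem 4.4.** (i) *If $\lambda>1/2$, the left-hand side of (3) tends to $+\infty$ in probability for $k=1,2$.*

(ii) *If $\lambda\ge1/2$ and (11) holds, then for $k=1,2$*
$$\sqrt{nh_r}\,(\hat x_{k,\lambda}-\theta_k-b_2)\xrightarrow{d}N(0,g^2),\qquad \theta_1=x_\lambda+\gamma,\qquad \theta_2=\frac{x_\lambda^2+2\gamma-\gamma^2}{x_\lambda+\gamma}.$$

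(iii) *If $\lambda=1/2$ and $K_r(0)>0$, then (3) holds if and only if $nh_r^5\to0$.*

*Proof.* (i) By (8), (10) and $B_2\ge2(1-h)B_1$,
$$\hat x_{1,\lambda}-x_\lambda=B_1+O_P(\sigma),\qquad \hat x_{1,\lambda}(\hat x_{2,\lambda}-x_\lambda)=B_2-x_\lambda B_1+O_P(\sigma)\ge B_1+O_P(\sigma).$$
Now use Lemma 4.4(i), $0\le\hat x_{1,\lambda}\le1$ and $b_2=O(\sigma)$.

(ii) By (8), (10) and Lemma 4.4(ii),
$$\hat x_{1,\lambda}=\theta_1+L+o_P(\sigma),\qquad \hat S_{2,\lambda}=\theta_1\theta_2+2x_\lambda L+o_P(\sigma).$$
Since $\theta_1,\theta_2\to x_\lambda$, it follows that
$$\hat x_{2,\lambda}-\theta_2=\frac{(2x_\lambda-\theta_2)L+o_P(\sigma)}{\hat x_{1,\lambda}}=L+o_P(\sigma).$$
Lemma 3.2(c) gives both limits.

(iii) Here $s_\lambda=0$, so $\theta_k-x_\lambda$ has exact order $h^2$. By (ii), relation (3) is equivalent to $h^2=o(\sigma)$, that is, to $nh^5\to0$. □

**Remark 4.3.** For $\lambda=1/2$ and $K_r(0)=0$ we give no explicit centering for the untrimmed estimators. There is, however, a criterion valid for every $\lambda$: relation (3) with $k=1$ holds if and only if $B_1=o_P(\sigma)$. Indeed, $\hat x_{1,\lambda}-x_\lambda-b_2=(L-b_2)+B_1+o_P(\sigma)$. For large $n$, the variables $L$ and $B_1$ depend on disjoint sets of responses, so the characteristic function of $(L-b_2+B_1)/\sigma$ factorizes. By Lemma 3.2(c), it tends to that of $N(0,g^2)$ exactly when the characteristic function of $B_1/\sigma$ tends to $1$.
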